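# Characterizing Downsampling Filters via the Stationarity of Their Output

Claude

*Autonomous unpublished manuscript*

## Abstract

A step of the wavelet decomposition algorithm is not time-invariant, yet its output is stationary whenever its input is. We ask which other filters, linear or not, behave in this way. Let the input take values in a compact connected metric space, such as an interval, and let each output value depend continuously on the input sequence. We prove that such a filter turns every finitely dependent stationary process into a strictly stationary ergodic process if and only if it has the form $Y_t=g(\dots,X_{kt-1},X_{kt},X_{kt+1},\dots)$ for an integer $k\neq0$. Ergodicity need not be assumed if one input of finite duration has a nonperiodic response. A nonconstant filter of this form is determined up to a delay, among all continuous filters, by the laws of its outputs. These results extend to random fields. For discontinuous filters of sequences we obtain the same form from bivariate stationarity alone, provided that each output value reads a window of bounded length and the whole output reads infinitely many inputs. Examples show that the conclusion fails without such conditions.

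**Keywords:** downsampling, stationary process, nonlinear filter, wavelet threshold, translation invariance.

## 1 Introduction

The wavelet decomposition algorithm passes from one level to the next by the rule $c^\ell_t=\sum_j a_jc^{\ell-1}_{2t+j}$. In his study of shrinkage and thresholding with B-spline wavelets, Wang [1, Section 4] follows the noise through these steps. He observes that this time-varying filter preserves stationarity, whereas the interpolation step which starts his algorithm does not. Thresholded coefficients also inherit strict stationarity. So does the output of any rule

$$Y_t=g(\dots,X_{kt-1},X_{kt},X_{kt+1},\dots),\tag{1.1}$$

which we call a *downsampling filter* of rate $k$. This article asks for the converse: must a filter which preserves stationarity have the form (1.1)?

The hypothesis concerns only the law of the output, not its joint law with the input, while the conclusion is an identity for every sample path. The converse is in fact false for binary inputs. We prove it for continuous filters whose inputs range over a compact connected space, apart from exceptional filters which answer every input of finite duration with a periodic sequence (Theorem 5.2). The exceptional filters do not preserve ergodicity. Among linear filters, the only exceptions are those of rate zero (Theorem 5.3). Section 6 treats discontinuous filters with windows of bounded length, which allows hard thresholding.

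The closest earlier result we know is that of Clerc and Mallat [2]. They describe the linear operators which preserve weak stationarity in continuous time: such an operator sends each complex exponential to a multiple of another one. Any change of frequency is allowed there, so downsampling is not singled out. Sathe and Vaidyanathan [3] compute how linear multirate systems act on weakly stationary inputs. We know of no earlier converse for strict stationarity or for nonlinear filters.

Some related rigidity theorems start from a map which is already time-invariant. Lii and Rosenblatt [4] identify a linear filter, up to delay and scale, from its response to non-Gaussian white noise. Boyle and Krieger [5] show that an automorphism of an irreducible shift of finite type which preserves every periodic orbit is a power of the shift. Theorem 5.1 has a similar conclusion, but assumes neither linearity, invertibility nor time invariance. Using connectedness to make an integer-valued time change constant is a familiar idea in orbit equivalence [6]. Here the output need not determine the time change, and most of the work goes into finding inputs for which it does.

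## 2 Filters, Pulses and Symmetries

Until Section 6, $K$ is a compact connected metric space, one of whose points is called $0$. Let $\Omega=K^{\mathbb Z^d}$ carry the product topology and the shifts $(S^jx)_i=x_{i+j}$. Write $|j|$ for the maximum norm and $B_n=\{j:|j|\le n\}$.

Let $Q_n$ be the set of $x\in\Omega$ which equal $0$ outside $B_n$. An element of some $Q_n$ is called a *pulse*, and $\mathbf 0$ denotes the pulse which is $0$ everywhere. Each $Q_n$ is compact and connected, and the pulses are dense in $\Omega$.

A *filter* is a continuous map $F$ from $\Omega$ to a metric space $(\mathcal Y,\rho)$, and $F(x)$ is the *response* to $x$. The main case is $\mathcal Y=V^{\mathbb Z^e}$, where $V$ is a metric space, with the product topology and the shifts $T^t$. In this case $F$ is a *downsampling filter of rate* $A$, for an integer $d\times e$ matrix $A$, if

$$T^tF=FS^{At},\qquad t\in\mathbb Z^e.\tag{2.1}$$

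Equivalently, $F(x)_t=g(S^{At}x)$ with $g(x)=F(x)_0$. When $K$ is an interval, every linear map with absolutely summable rows is a filter. The soft threshold estimator of [1], applied to a bounded two-sided sample, is a filter with $\mathcal Y=C(\mathbb R)$.

Put $o=F(\mathbf 0)$ and $F_j(x)=F(S^jx)$. Since $\Omega$ is compact,

$$\omega(L):=\sup\{\rho(F(x),F(x')):x=x'\text{ on }B_L\}\to0\qquad\text{as }L\to\infty.$$

In particular,

$$\rho(F_j(z),o)\le\omega(L),\qquad z\in Q_n,\quad |j|>n+L.\tag{2.2}$$

For a pulse $z$, and for a set $C$ of pulses, define

$$\Lambda(z)=\{F_j(z):j\in\mathbb Z^d\}\cup\{o\},\qquad \Lambda(C)=\bigcup_{z\in C}\Lambda(z).$$

By (2.2), $\Lambda(z)$ can accumulate only at $o$, and $\Lambda(C)$ is compact for compact $C\subset Q_n$. We also have

$$F\text{ nonconstant and }FS^k=FS^{k'}\ \Longrightarrow\ k=k'.\tag{2.3}$$

Indeed, if $k\ne k'$, then $F(z)=F_{m(k-k')}(z)\to o$ as $m\to\infty$ for every pulse $z$, so $F$ is constant.

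Stationarity is meant in the strict sense unless we say otherwise. A *test input* is a stationary $K$-valued random field which is finitely dependent. This means that its restrictions to any two sets more than a fixed distance apart are independent.

We write $G\sim F$ if the filters $G$ and $F$ give the same output law for every test input. The constant input shows that $G(\mathbf 0)=o$ in that case. A *symmetry* of $F$ is a homeomorphism $R$ of $\mathcal Y$ with $RF\sim F$. The symmetries form a group and fix $o$, and $RG\sim F$ whenever $G\sim F$. Thus $F$ turns all test inputs into stationary fields exactly when every $T^t$ is a symmetry.

Finally, for $x,z\in Q_n$ and $|i|>2n$, let $x\oplus_iz$ be the pulse which equals $x$ on $B_n$, equals $z_{s-i}$ at each $s\in i+B_n$, and is $0$ elsewhere. Then

$$x\oplus_iz\to x,\qquad S^i(x\oplus_iz)\to z\qquad\text{as }|i|\to\infty.\tag{2.4}$$

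## 3 Counting the Responses to a Pulse

We first scatter copies of a pulse so sparsely that they hardly interact. Fix $x\in Q_n$ and $L\ge n$, and let $\{\xi_i\}$ be independent fair coins with values $0$ and $1$. Call $i$ a *center* if $\xi_i=1$ and $\xi_{i'}=0$ for $0<|i'-i|\le4L$. Let $\pi_L>0$ be the probability of this event.

Put $X^L_{i+j}=x_j$ for every center $i$ and every $j\in B_n$, and put $X^L=0$ elsewhere. This is a test input with finitely many values. The box $B_{2L}$ contains at most one center, and

$$\text{on }B_L,\qquad X^L=\begin{cases}S^jx&\text{if }-j\in B_{2L}\text{ is a center},\\ \mathbf 0&\text{if }B_{2L}\text{ contains no center}.\end{cases}\tag{3.1}$$

**Lemma 3.1** *If $G\sim F$, then for every pulse $x$ and every $y\ne o$,*

$$\#\{j:G_j(x)=y\}=\#\{j:F_j(x)=y\}<\infty.$$

*Consequently $\Lambda(x)$ is the same for $G$ as for $F$, and it is invariant under every symmetry.*

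PROOF: Let $x\in Q_n$, and let $h$ be a bounded continuous function on $\mathcal Y$ which vanishes near $o$. There is an $L_0$ such that $h(F(x'))=0$ whenever $x'=\mathbf 0$ on $B_{L_0}$. Hence $h(F(X^L))=0$ unless some $-j$ with $|j|\le n+L_0$ is a center.

For large $L$ these finitely many events are disjoint, and each has probability $\pi_L$. On the $j$th of them, (3.1) and the uniform continuity of $h\circ F$ give $h(F(X^L))=h(F_j(x))+o(1)$, uniformly as $L\to\infty$. Therefore

$$\pi_L^{-1}E\,h(F(X^L))\to\sum_jh(F_j(x)).$$

The same holds for $G$, and the left sides are equal. Now take $h=(1-\rho(\cdot,y)/\epsilon)_+$ with $\epsilon$ so small that $h$ vanishes near $o$ and at all the points $F_j(x)$ and $G_j(x)$ other than $y$. The last assertion follows by taking $G=RF$. □

So $G(x)$, unless it is $o$, equals $F_j(x)$ for some $j$. But $j$ may depend on $x$, and it need not be unique. It can therefore jump as $x$ moves continuously, and we have to control these jumps.

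## 4 Analysis of Distant Perturbations

Call a pulse $x$ a *probe* if the orbit of $F(x)$ under the symmetries is infinite. In this section we assume that a probe exists. For a pulse $x$ with $F(x)\ne o$ and for $G\sim F$, put

$$J(G,x)=\{j:G_j(x)=F(x)\}.$$

By Lemma 3.1 all these sets have the same finite size $m(x)$, and $m(x)\ge1$ because $0\in J(F,x)$. For a symmetry $R$ we have

$$J(R^{-1}G,x)=\{j:G_j(x)=RF(x)\}.\tag{4.1}$$

A probe is *minimal* if $m(x)$ is as small as possible among all probes.

The next lemma says that adding a distant pulse changes none of the sets $J(G,x)$. The required distance does not depend on $G$, although $J(G,x)$ may lie exactly where the new pulse is placed.

**Lemma 4.1** *Let $x$ be a minimal probe. Let $C$ be a compact connected subset of some $Q_n$, with $\mathbf 0\in C$ and $F(x)\notin\Lambda(C)$. Then there is an $N$ such that, for all $|i|>N$ and $z\in C$, the pulse $x'=x\oplus_iz$ is a minimal probe and*

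$$J(G,x')=J(G,x)\qquad\text{for every }G\sim F.$$

PROOF: We may assume $x\in Q_n$. Put $y=F(x)$. The set $\Lambda(C)\cup(\Lambda(x)\setminus\{y\})$ is compact and does not contain $y$. Let $3\delta$ be its distance from $y$, and choose $L$ with $\omega(L)<\delta$.

If $|i|>2n+2L$, then each $S^jx'$ agrees on $B_L$ with $S^jx$ or with $S^{j-i}z$. For large $|i|$, the first alternative holds for all $j$ in the finite set $J(F,x)$. This determines $N$. For $|i|>N$ we obtain

$$\rho(F_j(x'),y)<\delta\ \text{ if }j\in J(F,x),\qquad \rho(F_j(x'),y)>2\delta\ \text{ otherwise.}$$

Since $\rho(o,y)\ge3\delta$, no point of $\Lambda(x')$ has its distance from $y$ in $[\delta,2\delta]$. Also $\rho(F(x'),y)<\delta$, so $F(x')\neq o$.

Now fix $G\sim F$ and $j$. The function $z\mapsto\rho(G_j(x\oplus_iz),y)$ is continuous on the connected set $C$. By Lemma 3.1 it avoids $[\delta,2\delta]$. At $z=\mathbf 0$ it is $0$ if $j\in J(G,x)$, and at least $3\delta$ otherwise. Hence

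$$\{j:\rho(G_j(x'),y)<\delta\}=J(G,x).$$

As $\rho(F(x'),y)<\delta$, it follows that

$$\emptyset\ne J(G,x')\subset J(G,x).\tag{4.2}$$

Suppose that $RF(x')=R'F(x')$ for two symmetries $R$ and $R'$. By (4.1) and (4.2), the sets $J(R^{-1}F,x)$ and $J(R'^{-1}F,x)$ have a common element $j$. Then $Ry=F_j(x)=R'y$. So the orbit of $F(x')$ is at least as large as that of $y$, and $x'$ is a probe. By minimality $m(x')\ge m(x)$, which forces equality in (4.2). □

We want to use Lemma 4.1 with $C=Q_n$. For this we need a probe whose response cannot be imitated by a shift of any pulse in $Q_n$.

**Lemma 4.2** *Given a minimal probe $x$ and an integer $n$, there is a minimal probe $x^*$ such that $F(x^*)\notin\Lambda(Q_n)$ and $J(G,x^*)=J(G,x)$ for every $G\sim F$.*

PROOF: Put $r=\rho(F(x),o)>0$, and let $x\in Q_p$. By (2.2), the function $\kappa(z)=\max_j\rho(F_j(z),o)$ is continuous on $Q_p$. It satisfies $\kappa(\mathbf 0)=0$ and $\kappa(x)\ge r$.

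We use the boundary bumping theorem [7, Chapter V]: if $U$ is a nonempty proper open subset of a compact connected metric space, then every component of $\bar U$ meets the boundary of $U$. Apply it to $U=\{\kappa<r/2\}\subset Q_p$. The component $C$ of $\mathbf 0$ in $\bar U$ contains a pulse $z$ with $\kappa(z)=r/2$. After shifting $C$, which does not change $\Lambda(C)$, we have

$$\rho(F(z),o)=r/2,\qquad \rho(y,o)\le r/2\quad\text{for all }y\in\Lambda(C).$$

Choose symmetries $R_1,R_2,\dots$ for which the points $R_lF(x)$ are distinct, and choose $i_l\in J(R_l^{-1}F,x)$. The $i_l$ are distinct by (4.1), so $|i_l|\to\infty$. We construct minimal probes $x^{(0)}=x,x^{(1)},\dots$ and indices $l_1<l_2<\cdots$ such that:

(1°) $J(G,x^{(q)})=J(G,x)$ for every $G\sim F$;

(2°) $\rho(F(x^{(q)}),o)>r/2$;

(3°) $\rho(F_{i_l}(x^{(q)}),o)>r/4$ for $l=l_1,\dots,l_q$.

Given $x^{(q)}$, property (2°) shows that $F(x^{(q)})\notin\Lambda(C)$. Put $x^{(q+1)}=x^{(q)}\oplus_{i_l}z$, where $l=l_{q+1}$ is large. By Lemma 4.1 this is a minimal probe satisfying (1°). The first limit in (2.4) preserves the strict inequalities already obtained, and the second limit gives the new inequality in (3°).

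By (1°) and (4.1), $F_{i_l}(x^{(q)})=R_lF(x^{(q)})$. These points are distinct for distinct $l$, because the sets $J(R_l^{-1}F,x^{(q)})=J(R_l^{-1}F,x)$ are nonempty and disjoint. So the orbit of $F(x^{(q)})$ has at least $q$ points farther than $r/4$ from $o$.

On the other hand, (2.2) gives an $M$ such that, for every $w\in Q_n$, the set $\Lambda(w)$ has at most $M$ points farther than $r/4$ from $o$. Each $\Lambda(w)$ is invariant under the symmetries, so it cannot contain $F(x^{(M+1)})$. Take $x^*=x^{(M+1)}$. □

## 5 The Class of Filters Which Preserve Stationarity

Recall that $K$ is compact and connected, and that filters are continuous.

**Theorem 5.1** *Suppose that the response of $F$ to some pulse has an infinite orbit under the symmetries of $F$. Then every filter $G\sim F$ equals $FS^k$ for a unique $k\in\mathbb Z^d$. In particular, there is a homomorphism $R\mapsto k(R)$ from the symmetries to $\mathbb Z^d$ such that $RF=FS^{k(R)}$.*

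PROOF: Let $x$ be a minimal probe, and choose symmetries $R_l$ for which the points $R_lF(x)$ are distinct. Choose

$$i_l\in J(R_l^{-1}G,x),\qquad j_l\in J(R_l^{-1}F,x).$$

By (4.1), both $|i_l|$ and $|j_l|$ tend to infinity. Passing to a subsequence, we may assume that either $j_l-i_l$ is a constant $k$, or $|j_l-i_l|\to\infty$.

Let $z\in Q_n$ be any pulse, and take $x^*$ from Lemma 4.2. Apply Lemma 4.1 to $x^*$ with $C=Q_n$. For large $l$, the pulse $w_l=x^*\oplus_{i_l}z$ has the same sets $J$ as $x$. By (4.1),

$$G(S^{i_l}w_l)=R_lF(w_l)=F(S^{j_l}w_l).\tag{5.1}$$

The left side tends to $G(z)$. In the first case $S^{j_l}w_l\to S^kz$, and in the second case $S^{j_l}w_l\to\mathbf 0$.

The subsequence was chosen before $z$. So either $G=FS^k$ on all pulses, or $G=o$ on all pulses. The latter is impossible, since $G_{i_l}(x)=R_lF(x)\ne o$. Pulses are dense, so $G=FS^k$, and $k$ is unique by (2.3).

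For the last assertion take $G=RF$, and note that $RR'F=RFS^{k(R')}=FS^{k(R)+k(R')}$. □

**Theorem 5.2** *For a nonconstant filter $F:K^{\mathbb Z^d}\to V^{\mathbb Z^e}$, the following are equivalent.*

1. *$F$ is a downsampling filter of some rate $A\ne0$.*
2. *$F$ turns every test input into a stationary ergodic field.*
3. *$F$ turns every test input into a stationary field, and the response to some pulse has infinitely many distinct shifts.*

*Such a filter turns every stationary input into a stationary field.*

For $e=1$, the last condition in 3 simply says that the response is not periodic.

PROOF: Assume 1. By (2.1), every stationary input has a stationary output. Choose $t$ with $At\ne0$. A test input is mixing, hence ergodic under $S^{At}$. So its output is ergodic under $T^t$, which gives 2.

Assume 3. Every $T^t$ is a symmetry, and Theorem 5.1 gives $T^tF=FS^{k(t)}$ with $k$ additive. So $k(t)=At$ for an integer matrix $A$. Since some response has infinitely many shifts, $A\neq0$. This gives 1.

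Finally assume 2, and suppose that 3 fails. Choose a pulse $x\in Q_n$ with $F(x)\ne o$. The set $O$ of shifts of $F(x)$ is finite, and it lies in $\Lambda(x)\setminus\{o\}$ by Lemma 3.1. Let $3\eta>0$ be the distance from $O$ to $\Lambda(x)\setminus O$, and write $O_\delta$ for the open $\delta$-neighborhood of $O$.

Choose $\delta<\eta$ such that $T^tO_\delta\subset O_\eta$ for $|t|\le1$. Then choose $L\ge n$ with $\omega(L)<\delta$, and put $Y=F(X^L)$. By (3.1), $Y$ is within $\delta$ of $\Lambda(x)$. By stationarity, so is every $T^tY$ almost surely.

A point of $O_\eta$ which is within $\delta$ of $\Lambda(x)$ belongs to $O_\delta$. Hence the event $\{Y\in O_\delta\}$ is almost surely invariant under the shifts. It occurs when the origin is a center, and it fails when $B_{2L}$ contains no center. Both possibilities have positive probability, so $Y$ is not ergodic. This contradicts 2. □

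**Corollary 5.1** *Let $F$ be a nonconstant downsampling filter of nonzero rate. If a filter $G$ has the same output law as $F$ for every test input, then $G=FS^k$ for some $k$. In particular, a continuous map $\Omega\to\Omega$ which preserves every stationary law is a shift.*

PROOF: By Theorem 5.2, $F$ has a probe, so Theorem 5.1 applies. For the last statement, take $F$ to be the identity. □

We next consider estimators whose output is a curve. Give $C(\mathbb R)$ the topology of locally uniform convergence.

**Corollary 5.2** *Let $F:K^{\mathbb Z}\to C(\mathbb R)$ be a filter whose response to some pulse is not a periodic function. Let $\Gamma$ be the set of $\tau\in\mathbb R$ such that, for every test input, the law of the output is invariant under translation by $\tau$. Then $\Gamma=\tau_0\mathbb Z$ for some $\tau_0\ge0$, and there is an integer $k$ such that*

$$F(x)(u+\tau_0)=F(S^kx)(u)\qquad\text{for all }x\text{ and }u.$$

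*In particular, some test input has an output which is not stationary on $\mathbb R$.*

PROOF: The set $\Gamma$ is a group, and we may assume that it is not $\{0\}$. Then the given pulse is a probe, and Theorem 5.1 yields a homomorphism $k:\Gamma\to\mathbb Z$. If $k(\tau)=0$, every response has period $\tau$, so $\tau=0$. Thus $\Gamma$ is isomorphic to a subgroup of $\mathbb Z$. □

REMARK: Figure 1 of [1] shows that the variance of interpolated noise varies periodically with position. By Corollary 5.2, no continuous estimator with a nonperiodic pulse response can remove all dependence of the output law on position. Moreover, the law has a given period for all stationary inputs only if the estimator commutes with that translation path by path, as cycle spinning [8] does for the sampling step.

For analytic filters there are no exceptions, and the proof is much shorter.

**Theorem 5.3** *Let $K$ be a compact interval and $V=\mathbb R$. Suppose that each $F(x)_t$ is real analytic on each $Q_n$. Then $F$ turns every test input into a stationary field if and only if it is a downsampling filter, possibly of rate $0$.*

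*In particular, let $Y_t=\sum_sa_{t,s}X_s$ with $\sum_s|a_{t,s}|<\infty$ for each $t\in\mathbb Z$. This filter preserves stationarity of bounded inputs if and only if $a_{t,s}=a_{0,s-kt}$ for some integer $k$.*

PROOF: Only necessity needs proof, and we may assume that $F(z_0)\ne o$ for a pulse $z_0$. Fix $t$. By Lemma 3.1, the countably many closed sets $\{z\in Q_n:T^tF(z)=F_k(z)\}$ cover $Q_n$. By Baire's theorem one of them, say for $k=k_n$, has an interior point. By analyticity it is all of $Q_n$.

For large $n$, the index $k_n$ lies in the finite set $\{k:F_k(z_0)=T^tF(z_0)\}$. So one value $k(t)$ occurs infinitely often, and $T^tF=FS^{k(t)}$. By (2.3), $k(t)$ is additive in $t$. □

## 6 Hard Thresholds and Second Order Stationarity

Hard thresholding is not continuous. We now replace continuity and connectedness by a bound on the window length. In this section $d=e=1$, and $K$ and $V$ are arbitrary sets, with a point $0$ chosen in $K$. The constructions $X^L$ and $x\oplus_iz$ use no topology.

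**Theorem 6.1** *Let $Y_t=f_t(X)$, where $f_t(x)$ depends only on the $x_i$ with $|i-p_t|\le w$. Here $w$ is fixed and the integers $p_t$ are arbitrary. Suppose that no finite set of input coordinates determines the whole output. If the law of $(Y_t,Y_s)$ depends only on $s-t$ for every test input with finitely many values, then $f_t=f_0\circ S^{kt}$ for an integer $k\neq0$.*

PROOF: The sequence $\{p_t\}$ is unbounded. The constant input shows that $o=f_t(\mathbf 0)$ does not depend on $t$. For a pulse $x$ and $b,b'\ne o$, put

$$N_{t,s}(x)=\#\{j:f_t(S^jx)=b,\ f_s(S^jx)=b'\}.$$

By (3.1), the input $X^L$ gives $P(Y_t=b,Y_s=b')=\pi_LN_{t,s}(x)$ for large $L$. So $N_{t,s}(x)$ depends on $t$ and $s$ only through $s-t$.

Define the Laurent polynomial

$$U_t^{x,b}(\zeta)=\sum_{j:\,f_t(S^jx)=b}\zeta^j.$$

Taking $s=t$ and $b'=b$ shows that $U_t^{x,b}(1)$ does not depend on $t$. If $x\in Q_n$, all the exponents are within $v=n+w$ of $-p_t$.

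Let $x,x'\in Q_n$ and $|i|>2v$. No window meets both parts of $x\oplus_ix'$. Therefore $N_{t,s}(x\oplus_ix')-N_{t,s}(x)-N_{t,s}(x')$ is the coefficient of $\zeta^i$ in

$$P_{t,s}(\zeta)=U_t^{x,b}(\zeta)\,U_s^{x',b'}(1/\zeta)+U_s^{x,b'}(\zeta)\,U_t^{x',b}(1/\zeta).\tag{6.1}$$

Hence $P_{t,s}$ and $P_{t+1,s+1}$ have the same coefficients for $|i|>2v$. Both products in (6.1) have nonnegative coefficients. The exponents of the first are within $2v$ of $p_s-p_t$, and those of the second are within $2v$ of $p_t-p_s$.

Since the output is not constant, we can fix $(x',b')$ such that $W_t=U_t^{x',b'}$ is nonzero for one $t$, and hence for all $t$. Take $(x,b)=(x',b')$ and compare $P_{t,t+1}$ with $P_{0,1}$. This gives $|p_{t+1}-p_t|\le|p_1-p_0|+4v$, so the steps of $\{p_t\}$ are bounded.

Now let $(x,b)$ and $t$ be arbitrary, enlarge $n$ if necessary, and take $s$ with $|p_s|$ large. The first products of $P_{t,s}$ and $P_{t+1,s+1}$ then have all their exponents on one side of $[-2v,2v]$. The second products have theirs on the other side. Thus

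$$U_t^{x,b}(\zeta)W_s(1/\zeta)=U_{t+1}^{x,b}(\zeta)W_{s+1}(1/\zeta).$$

With the same $s$, this also holds for $(x,b,t)=(x',b',0)$. Consequently $U^{x,b}_{t+1}=\chi U^{x,b}_t$ for all $x$, $b$ and $t$, where $\chi=W_1/W_0$.

In particular, $\chi^tW_0=W_t$ is a Laurent polynomial for every $t\in\mathbb Z$. So the rational function $\chi$ has no zeros or poles in $\mathbb C\setminus\{0\}$. Since $\chi(1)=1$, we have $\chi=\zeta^{-k}$ for an integer $k$.

This says that $f_{t+1}=f_t\circ S^k$ on pulses. The identity holds everywhere, because both sides depend on finitely many coordinates. Finally $k\ne0$, since otherwise finitely many inputs would determine the output. □

The calculations in [1] concern weak stationarity and exponentially decaying weights. For completeness we treat that setting too. The proof combines the idea of [2] with the classical argument for the smooth case of the Beurling–Helson theorem [9].

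**Proposition 6.1** *Let $Y_t=\sum_sa_{t,s}X_s$ with real weights. Suppose that each row decays exponentially in $s$, and that $\sup_t\sum_s|a_{t,s}|<\infty$. If $Y$ is weakly stationary whenever $X$ is, then either $a_{t+2,s}=a_{t,s}$ for all $t,s$, or $a_{t,s}=\eta^ta_{0,s-kt}$ for an integer $k$ and a sign $\eta=\pm1$.*

PROOF: The functions $u_t(\lambda)=\sum_sa_{t,s}e^{is\lambda}$ are analytic on the circle. Take $X_s=\sqrt2\cos(s\lambda+\Theta)$ with $\Theta$ uniform on $[0,2\pi]$. Then $\mathrm{Cov}(Y_s,Y_t)=\mathrm{Re}\,u_s\bar u_t$. So, for each $\lambda$, the map $u_t\mapsto u_{t+1}$ extends to a rotation or a reflection of the plane.

Thus $|u_t|=|u_0|$, and either $u_{t+1}u_{t-1}=u_t^2$ for all $t$, or $u_{t+2}=u_t$ for all $t$. One alternative holds for infinitely many $\lambda$, and hence identically.

Consider the first alternative, with $u_0\not\equiv0$. The quotient $u_1/u_0$ has modulus one, so it equals $e^{i\psi}$ with $\psi$ real analytic on $\mathbb R$. We have $u_t=u_0e^{it\psi}$.

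Suppose $\psi''\not\equiv0$. Take a nonzero smooth function $h$ supported in a short closed arc on which $\psi''\neq0$. By van der Corput's lemma, the Fourier coefficients of $hu_t$ are uniformly $O(|t|^{-1/2})$. Their $\ell^2$ norm is a positive constant, so their $\ell^1$ norm is unbounded in $t$. This contradicts the bound on the rows.

Hence $e^{i\psi(\lambda)}=\eta e^{ik\lambda}$ with $k\in\mathbb Z$ and $|\eta|=1$. Since the weights are real, so is $\eta$. □

## 7 Examples

**Example 1 (a periodic exception).** Let $K=[0,1]$, and let $a(x)=(\min\{x_0-x_{-1},x_0-x_1\})_+$ be the height of a strict local maximum at the origin. Put

$$F(x)_t=(-1)^t\{a(x)-a(Sx)\}.$$

At most one of $a(x)$ and $a(Sx)$ is nonzero, and they have the same law under a stationary input. Their difference therefore has a symmetric law, and the output is stationary.

This filter is not a downsampling filter. Rate $0$ would make every response constant in time, and a nonzero rate would make the responses to pulses die out. So the following cannot be omitted: the second condition in part 3 of Theorem 5.2, analyticity in Theorem 5.3, and dependence on infinitely many inputs in Theorem 6.1. We do not have a full description of the exceptional continuous filters.

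**Example 2 (disconnected inputs and hard thresholds).** Split $K$ into two nonempty Borel sets $K_0$ and $K_1$, and let $D=\{x:x_0\in K_0,\ x_1\in K_1\}$. The sets $D$ and $SD$ are disjoint. Define

$$\Pi=S\ \text{ on }D,\qquad \Pi=S^{-1}\ \text{ on }SD,\qquad \Pi=\text{identity elsewhere}.$$

Piecewise shifts of this kind are standard in the theory of full groups [10]. The map $\Pi$ preserves every stationary law, so it satisfies condition 2 of Theorem 5.2.

Let $x$ take one value in $K_0$ at all sites $i\le0$, and one value in $K_1$ at all sites $i\ge1$. Then $\Pi S^jx=S^{\sigma(j)}x$, where $\sigma$ transposes $0$ and $1$. The identity $S\Pi=\Pi S^k$ would require $\sigma(j)+1=\sigma(j+k)$ for all $j$. Large $j$ forces $k=1$, and then $j=0$ gives a contradiction.

If $K$ is disconnected, we can take $K_0$ and $K_1$ closed, and then $\Pi$ is continuous. So, for $d=e=1$, *Theorem 5.2 holds for a compact metric space $K$ if and only if $K$ is connected.*

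For $K=[0,1]$ and $K_1=[1/2,1]$, the map $\Pi$ is built from a hard threshold. This shows that continuity is needed. Each output value of $\Pi$ reads at most six inputs, so Theorem 6.1 needs a bound on the length of the windows, not merely on the number of inputs read.

**Example 3 (weaker tests).** Independent inputs are not enough, since exchanging two coordinates preserves the law of every i.i.d. sequence.

Weak stationarity of the output is not enough either. Let $\varphi\neq0$ be a real Schwartz function whose Fourier transform is supported in $(-\pi,\pi)$. Let $\theta$ be a real number which is not an integer, and put $a_{t,s}=\varphi(\theta t-s)$. By Poisson summation, $u_t(\lambda)=\hat\varphi(\lambda)e^{i\theta t\lambda}$ for $|\lambda|\le\pi$. So this filter preserves weak stationarity, and its rows are uniformly summable. Exponential decay therefore cannot be omitted from Proposition 6.1.

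By Theorem 5.3, the same filter turns some bounded, finitely dependent stationary process into one which is not strictly stationary.
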